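# When does a dense population of neurons have a convex code?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural code is convex if it is produced by some arrangement of convex open sets, in a Euclidean space of any dimension. This arrangement need not resemble the receptive fields that generated the code. We show that, for dense populations, convexity of the code nevertheless forces convexity of the fields in suitable coordinates. Let the stimulus space be connected and of dimension $d\ge2$, either a closed manifold or a relatively compact Lipschitz domain in a manifold. Suppose the receptive fields are regular open sets that separate each small ball from each point outside it. Then all finite subpopulations have convex codes if and only if a single $C^1$ diffeomorphism, onto a convex open subset of $\mathbb R^d$ or onto the sphere $S^d$, makes every field convex. In particular, on a closed Riemannian stimulus space, balls of a small fixed radius with dense centers generate only convex codes exactly when the space is diffeomorphic to the standard sphere. None of these codes has a local obstruction. We also give a finite, combinatorial *global* obstruction, which applies to sufficiently dense round fields on a torus.

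**Keywords:** neural coding, convex codes, receptive fields, global obstruction, embedding dimension, projective geometry

## 1 Introduction

When the stimuli that drive a brain area are unknown, its receptive fields cannot be plotted. One can still record which neurons fire together. The theory of convex codes [1] asks what these patterns say about the fields. Curto, Gross, Jeffries, Morrison, Omar, Rosen, Shiu and Youngs [2] proposed using intrinsic properties of a code to decide whether a system such as olfaction uses convex receptive fields.

This proposal raises a prior question. If the code is convex, does anything follow about the true receptive fields? For an arbitrary finite population very little follows. For instance, any fields with a common point generate a convex code, whatever their shapes [2, Lemma 2.5]. Here we answer the question for populations that sample a stimulus manifold densely.

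### 1.1 Convex codes

A *code* is a set $\mathcal C$ of subsets of $[n]$, always including $\emptyset$. Given open sets $U_1,\dots,U_n$ in a space, the codeword of a point $x$ is $\operatorname{cw}(x)=\{i: x\in U_i\}$. These codewords, together with $\emptyset$, form the code of the sets. We write $U_\sigma=\bigcap_{i\in\sigma}U_i$. A code is *convex* if it is the code of convex open sets in some $\mathbb R^N$, and the least such $N$ is its *minimal embedding dimension* $d(\mathcal C)$. The subsets of codewords form a simplicial complex $\Delta(\mathcal C)$, which is the nerve of every realization.

Convex codes have no *local obstructions* [3]. By the main theorem of [2], this means that every nonempty face missing from $\mathcal C$ has a contractible link. The codes without local obstructions are exactly the codes of good covers [4]. Containing all intersections of maximal codewords is sufficient for convexity [5], but having no local obstructions is not [6]. Further obstructions come from collapsibility [4, 7], sunflowers [8] and wheels [9]. Recognizing convex codes is NP-hard [10], and exact criteria are known for special families, such as codes with at most three maximal codewords and many with four [11, 12].

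Another line of work assumes that the fields are convex and recovers the structure or dimension of the stimulus space [13, 14]. Our main theorem obtains convexity of the fields as a conclusion.

### 1.2 Preliminaries

**Stimulus spaces.** A *stimulus space* is a nonempty connected open subset $X$ of a smooth manifold $M$ of dimension $d\ge2$, with compact closure and Lipschitz boundary. The boundary may be empty, so connected closed manifolds are included. Note that $X=\operatorname{int}\overline X$.

**Populations.** A *population* is a sequence $U_1,U_2,\dots$ of subsets of $X$, called *fields*, that are regular open: $U_i=\operatorname{int}\overline{U_i}$. Let $\mathcal C_n$ be the code of the first $n$ fields. Deleting neurons preserves convexity and does not increase the embedding dimension. So either every $\mathcal C_n$ is convex, or $\mathcal C_n$ is non-convex for all large $n$.

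**Definition 1.1.** A population is *resolving* if each point of $\overline X$ is the center of a smooth chart, identified with the unit ball of $\mathbb R^d$, with the following property. For every closed Euclidean ball $D$ in the chart and every $b\in M\setminus D$, some field satisfies $D\cap X\subseteq U_i$ and $b\notin\overline{U_i}$.

This is our density hypothesis. It does not require the fields to be small, convex or connected, and it persists when more fields are added.

**Convexity on spheres.** An open subset of $S^N$ is *convex* if its positive multiples form a convex subset of $\mathbb R^{N+1}$. Such a set lies in an open hemisphere, and central projection identifies it with a convex open subset of $\mathbb R^N$.

**Cohesive codes.** The next definition involves only the codewords.

**Definition 1.2.** Let $\mathcal C$ be a code in which every neuron appears, and let $\Delta=\Delta(\mathcal C)$. A nonempty set $I\subseteq[n]$ is *saturated* if the restriction $\Delta|_I$ is connected and all its facets are codewords. The code is *cohesive* if $\Delta$ is connected and, for every saturated $I\ne[n]$, the nonempty codewords contained in $I$ have a neuron in common.

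### 1.3 Summary of main results

**Theorem 1.3 (Characterization of convex populations).** *For a resolving population on a stimulus space $X$ of dimension $d\ge2$, the following are equivalent:*

*(i) $\mathcal C_n$ is convex for every $n$;*

*(ii) there is a $C^1$ diffeomorphism $f$ from $X$ onto a convex open subset of $\mathbb R^d$, or onto $S^d$, such that every $f(U_i)$ is convex.*

*When these hold and $n$ is large, $d(\mathcal C_n)=d$ in the first case and $d(\mathcal C_n)=d+1$ in the second.*

The realizations in (i) may be unrelated to one another, and their dimensions may grow without bound. The theorem says that this freedom does not help. For round fields on a closed manifold, the outcome depends only on the smooth structure.

**Corollary 1.4.** *Let $X$ be a closed connected Riemannian manifold of dimension $d\ge2$, and let $r>0$ be sufficiently small. Let the fields be the open balls of radius $r$ about a dense sequence of points. Then no $\mathcal C_n$ has a local obstruction, and all $\mathcal C_n$ are convex if and only if $X$ is diffeomorphic to the standard sphere $S^d$.*

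Theorem 1.3 concerns the whole sequence of codes, and gives no bound on the first $n$ at which convexity fails. Our second theorem applies to a single finite code.

**Theorem 1.5 (Global obstruction).** *If $\mathcal C$ is cohesive and convex, then $\Delta(\mathcal C)$ is contractible or homotopy equivalent to a sphere.*

Every simplicial complex is the complex of some convex code, so the hypothesis on codewords is essential. For round fields it holds at an explicit density.

**Proposition 1.6.** *Let $X$ and $r$ be as in Corollary 1.4. Take finitely many open balls of radius $r$, such that every point of $X$ is at distance less than $r/200$ from a center. Their code is cohesive. It is therefore non-convex unless $X$ is a homotopy sphere.*

The closest precedent for Theorem 1.5 is the use of *rigid structures* by Chan, Johnston, Lent, Ruys de Perez and Shiu [15]. These include unions of fields that must be convex in any realization by *closed* sets. Open sets can evade such arguments, because many of them can share a boundary point. Saturated sets record how this can happen, by a closure argument related to the sunflower arguments of [6, 8].

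Section 2 gives examples, and Section 3 proves Theorem 1.5 and Proposition 1.6. Section 4 contains two lemmas about maps that nearly preserve segments. We use them in Section 5 to prove Theorem 1.3 and Corollary 1.4.

## 2 Examples

The first two examples supply resolving populations.

**Example 2.1 (One shape, many positions).** Let $M=\mathbb R^d$, let $G$ be a nonempty bounded open set with $C^2$ boundary, and let $U_i=(a_i+G)\cap X$ for a dense sequence $a_i$. For some $\rho>0$, every boundary point of $G$ has an inner tangent ball of radius $\rho$.

Let $D$ have radius less than $\rho$, let $b\notin D$, and let $v$ point from the center of $D$ to $b$. Translate $G$ so that a point of $\overline G$ farthest in direction $v$ lies on this ray, just outside $D$. The translate contains $D$ and its closure misses $b$. Both conditions are open, so the population is resolving.

**Example 2.2 (Geodesic balls).** The population in Corollary 1.4 is resolving when $3r$ is less than the injectivity radius. In local coordinates, geodesic balls of radius $r/2$ satisfy a uniform interior ball condition. So in a small enough chart, each Euclidean ball $D$ has geodesic diameter less than $r$ and lies in every closed geodesic $r/2$-ball to which it is internally tangent.

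Let $b\notin D$. If $\operatorname{dist}(b,D)>r$, take a center in $D$. Otherwise, extend a shortest geodesic from $b$ to $D$ by a length slightly less than $r$, and take its endpoint as center. In both cases the open $r$-ball contains $D$ and its closure misses $b$. The same holds for all nearby centers.

**Example 2.3 (Grid cells).** The activity of a module of grid cells is parametrized by a torus [16]. Idealize its fields as equal small discs on a flat torus. They form a good cover, so the code has no local obstructions. The neurons whose fields lie in any one Euclidean patch have a convex code in the plane. By Proposition 1.6, once the centers are $r/200$-dense, the full code has no convex realization in any dimension.

The next example shows that Theorem 1.3 needs more than a supply of small fields.

**Example 2.4 (Rectangles).** On $S^1\times S^1$, take fields that are products of two short open arcs. Replace each arc by the sector it spans in $\mathbb R^2$. This realizes every $\mathcal C_n$ by convex open sets in $\mathbb R^4$, although (ii) fails. These fields can form a basis of the topology, but they cannot separate a disc from points near the corners of its bounding square.

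Finally, convexity can fail for reasons that the topology of $X$ does not detect.

**Example 2.5 (A curved arena).** Let $M$ be a small geodesically convex disc in a smooth Riemannian surface, and let $X$ be a smaller concentric disc. As fields, take the intersections with $X$ of the open geodesic triangles with vertices in a countable dense set. No $\mathcal C_n$ has a local obstruction. Such triangles separate a small geodesic disc from any outside point, so the argument of Example 2.2 shows that the population is resolving.

Every geodesic segment in $X$ is an intersection of fields, so a map $f$ as in (ii) sends geodesics to straight lines. Such a map is smooth [17]. By Beltrami's theorem, it exists exactly when $X$ has constant curvature. Thus all $\mathcal C_n$ are convex if and only if the curvature of $X$ is constant.

**Example 2.6 (Exotic spheres).** Let $X$ be homeomorphic but not diffeomorphic to $S^7$ [18], with fields as in Corollary 1.4. For large $n$, the complex $\Delta(\mathcal C_n)$ is homotopy equivalent to a sphere, so Theorem 1.5 gives no obstruction. By Corollary 1.4, $\mathcal C_n$ is nevertheless eventually non-convex.

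## 3 Global obstructions to convexity

### 3.1 From local to global convexity

Both main theorems use a spherical form of the Tietze–Nakajima theorem for maps; see [19] for the Euclidean form. We derive it from a standard fact: a compact length space that locally has curvature at least $1$ in the sense of Alexandrov, and is not a segment or a circle, has diameter at most $\pi$ [20, Theorems 10.3.1 and 10.4.1].

**Lemma 3.1.** *Let $Y$ be a compact connected metric space, let $N\ge2$, and let $f:Y\to S^N$ be a continuous map whose image has nonempty interior. Suppose that, for each $\varepsilon>0$, any two distinct and sufficiently close points are joined by a path of diameter less than $\varepsilon$ that $f$ maps homeomorphically onto a great-circle arc shorter than $\pi$. Then $f$ is injective, and $\operatorname{int}f(Y)$ is either convex or all of $S^N$.*

*Proof.* Let $d_Y(y,y')$ be the infimum of the lengths of $f\circ\gamma$ over paths $\gamma$ from $y$ to $y'$. It is finite by connectedness, and for nearby points it equals the spherical distance between their images. Since $f$ is locally injective and $Y$ is compact, $d_Y$ is a length metric inducing the given topology.

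The hypothesis shows that $f$ maps small $d_Y$-balls isometrically onto geodesically convex subsets of $S^N$. So $Y$ locally has curvature at least $1$. It is not a segment or a circle, because its image has interior. Hence its diameter is at most $\pi$.

A shortest path in $Y$ therefore maps to a great-circle arc of length at most $\pi$, which is a shortest path in $S^N$. Thus $f$ preserves distances, and the closed cone over $f(Y)$ is convex. This cone is either $\mathbb R^{N+1}$ or contained in a half-space. ∎

### 3.2 Proof of Theorem 1.5

Let $\Delta=\Delta(\mathcal C)$. Consider families of convex open sets $W_1,\dots,W_n\subseteq S^N$ whose nerve is $\Delta$ and whose code is *contained in* $\mathcal C$. A convex realization of $\mathcal C$ gives such a family. Choose one with $N$ minimal, and identify each $W_i$ with its cone. By the Nerve lemma, $\Omega=\bigcup W_i$ is homotopy equivalent to $\Delta$, and so is connected. If $N\le1$ we are done, so assume $N\ge2$.

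For $z\in S^N$, let $I_z=\{i:z\in\overline{W_i}\}$. Let $\sigma\subseteq I_z$ be a nonempty face, and choose $w\in W_\sigma$. Then $z+\varepsilon w\in W_\sigma$ for all $\varepsilon>0$. For small $\varepsilon$, its codeword contains $\sigma$ and is contained in $I_z$. Hence **the vertex set of each component of $\Delta|_{I_z}$ is saturated.**

Suppose first that $I_z=[n]$ for some $z$. If $z$ lies in some $W_k$, the points $z+\varepsilon w$ show that $\Delta$ is a cone with apex $k$, and we are done. Otherwise no $W_i$ contains $z$. None contains $-z$ either, since $W_i+\overline{W_i}\subseteq W_i$ and $0\notin W_i$. So the images of the $W_i$ in $\mathbb R^{N+1}/\mathbb Rz$ are open convex cones missing the origin. The class of $v$ lies in the image of $W_i$ exactly when $v+tz\in W_i$ for all large $t$. The projection therefore creates no new codewords, and it keeps the nerve. This contradicts the minimality of $N$.

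We may now assume that $I_z\ne[n]$ for every $z$. Form $Y$ from the disjoint union of the sets $\overline{W_i}\subseteq S^N$, identifying $(z,i)$ with $(z,j)$ when $i,j$ lie in the same component of $\Delta|_{I_z}$. This relation is closed, so $Y$ is compact and metrizable. It is connected because $\Delta$ is. Let $f:Y\to S^N$ be the natural map, whose image is $\overline\Omega$.

Take a point of $Y$, given by $z$ and a component $I$. By cohesion, some $k\in I$ belongs to every nonempty codeword contained in $I$. Let $B$ be a small open ball about $z$ that meets $\overline{W_i}$ only for $i\in I_z$. For $i\in I$, every point of $W_i\cap B$ has its codeword inside $I$. Therefore
$$W_i\cap B\subseteq W_k\qquad(i\in I).\tag{1}$$
It follows that $f$ maps a neighborhood of our point homeomorphically onto $B\cap\overline{W_k}$. By compactness, Lemma 3.1 applies.

So $f$ is injective, which means that $\Delta|_{I_z}$ is connected for every $z\in\overline\Omega$. Now (1) gives $\Omega\cap B=W_k\cap B$, and hence $\Omega=\operatorname{int}\overline\Omega$. By Lemma 3.1, $\Omega$ is convex or equals $S^N$. ∎

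### 3.3 Proof of Proposition 1.6

Rescale so that $r=1$, and put $\varepsilon=1/200$ and $R=1-\varepsilon$. Each numerical estimate below is strict and involves a configuration of bounded diameter. We compute in Euclidean space. For a sufficiently small original radius, the same estimates hold in normal coordinates on $X$.

The complex $\Delta$ is connected because $X$ is. Let $I$ be saturated, and set $S=\{a\in X:\operatorname{cw}(a)\subseteq I\}$. Then $I$ consists exactly of the neurons whose fields meet $S$. We claim:

> (∗) If $v$ is a unit vector and both points $p\pm Rv$ are within $R$ of $S$, then $p$ is within $0.15$ of $S$.

Indeed, take two fields with centers at distance less than $\varepsilon$ from $p+Rv$ and $p-Rv$. Both meet $S$ and contain $p$, so they form a face of $\Delta|_I$. By saturation they share a point $p'\in S$. The parallelogram law gives $|p'-p|^2\le(1+\varepsilon)^2-R^2=0.02<0.15^2$.

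Call a point $m$ *good in direction $v$* if both points $m\pm v/2$ are within $0.15$ of $S$. Suppose this holds. Let $|m'-m|\le0.1$, and choose a unit vector $v'\perp v$. For either point $p=m'\pm v'/2$, both points $p\pm Rv$ are within
$$\sqrt{(R-1/2)^2+1/4}+0.1+0.15<R$$
of $S$. By (∗), $m'$ is good in direction $v'$. Since $X$ is connected, one good point makes every point good. In that case every field meets $S$, so $I=[n]$.

Suppose two points of $S$ are at distance $L\in[1/2,2]$. Write them as $m\pm Lv/2$ and choose $v'\perp v$. Since $\sqrt{(R-L/2)^2+1/4}<R$, statement (∗) shows that $m$ is good in direction $v'$.

Thus, if $I\ne[n]$, no distance in $S$ lies in $[1/2,2]$. By saturation, any two points of $S$ are joined by a chain in $S$ whose consecutive points share a field. Each step is shorter than $2$, and hence shorter than $1/2$. A chain starting at $a$ can therefore never leave $B(a,1/2)$. So $S$ lies in a single field, whose neuron belongs to every nonempty codeword contained in $I$. This proves cohesion.

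Finally, small balls form a good cover, so $\Delta\simeq X$. A closed manifold of positive dimension is not contractible, and Theorem 1.5 gives the last assertion. ∎

## 4 Maps that nearly preserve segments

In this section, $\Sigma\subset\mathbb R^d$ is a simplex of diameter at most $1$ and inradius at least $\theta$, with $d\ge2$. All constants depend only on $d$ and $\theta$. A map $\psi:\Sigma\to\mathbb R^d$ is *$\varepsilon$-straight* if $\psi(z)$ lies within $\varepsilon$ of the segment $[\psi(x),\psi(y)]$ whenever $z\in[x,y]$.

Given positive weights $w_0,\dots,w_d$, let $\pi_w$ be the projective map of $\Sigma$ that multiplies the barycentric coordinates by the weights and renormalizes. Our first lemma is a stable version of the fundamental theorem of projective geometry. It reduces to the stability of Cauchy's equation, in the spirit of Hyers [21].

**Lemma 4.1.** *Let $\psi$ be continuous and $\varepsilon$-straight, and suppose it fixes the vertices of $\Sigma$. If $\varepsilon$ is small, then $\psi\circ\pi_w=\mathrm{id}+O(\varepsilon)$ for some $w$.*

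*Proof.* Use barycentric coordinates, with vertices $e_0,\dots,e_d$. Extend $\psi=(\psi_0,\dots,\psi_d)$ to nonzero nonnegative vectors by making it constant on rays. By straightness and induction on dimension, each face is mapped within $O(\varepsilon)$ of itself.

By continuity, we can choose the weights so that, after replacing $\psi$ by $\psi\circ\pi_w$, we have $\psi_0=\psi_j$ at $e_0+e_j$ for each $j\ge1$. At $e_0+te_j$, for $0\le t\le1$, straightness gives $\psi_0\ge1/2-O(\varepsilon)$ and $\psi_j\le\psi_0+O(\varepsilon)$. Put
$$\alpha_j(t)=(\psi_j/\psi_0)(e_0+te_j),$$
so that $\alpha_j(0)=0$ and $\alpha_j(1)=1$.

Let $u=\sum_{j\ge1}u_je_j$, with $0\le u_j\le1$. The point $e_0+u$ lies between $e_0+u_je_j$ and a point of the face omitting $e_0$ and $e_j$. Hence, for some $q\in[0,1]$,
$$(\psi_0,\psi_j)(e_0+u)=q\,(\psi_0,\psi_j)(e_0+u_je_j)+O(\varepsilon).$$
It follows that $\psi_j\le\psi_0+O(\varepsilon)$ at $e_0+u$ for every $j$. So $\psi_0(e_0+u)\ge1/(d+1)-O(\varepsilon)$, and division gives
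$$(\psi_j/\psi_0)(e_0+u)=\alpha_j(u_j)+O(\varepsilon).\tag{2}$$

Take distinct $i,j\ge1$ and let $m=\psi(e_i+e_j)$, so $m_0=O(\varepsilon)$. The point $\psi(e_0+e_i+e_j)$ lies within $O(\varepsilon)$ of $[e_0,m]$. Together with (2), this gives $m_i-m_j=O(\varepsilon)$.

For $s,t\ge0$ with $s+t\le1$, apply straightness to the sum $(e_0+se_i)+t(e_i+e_j)$. The coordinates $\psi_0$ and $\psi_i-\psi_j$ are both $O(\varepsilon)$ at $e_i+e_j$. Taking their ratio, as above, gives
$$\alpha_i(s+t)-\alpha_j(t)=\alpha_i(s)+O(\varepsilon).$$
Setting $s=0$ shows that $\alpha_i=\alpha_j+O(\varepsilon)$. So $E(t)=\alpha_i(t)-t$ is additive up to $O(\varepsilon)$, and $E(1)=0$.

For $t\le1/2$, doubling gives $|E(t)|\le\frac12\max|E|+O(\varepsilon)$. The relation $E(t)+E(1-t)=O(\varepsilon)$ gives the same bound for $t\ge1/2$. Thus $E=O(\varepsilon)$. By (2), $\psi=\mathrm{id}+O(\varepsilon)$ on the region $\Sigma_0$ where the zeroth coordinate is largest.

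Fix a ball $G\subset\operatorname{int}\Sigma_0$ and $t>0$ such that $y+t(z-y)\in\Sigma_0$ for all $y\in G$ and $z\in\Sigma$. Straightness places $y+t(z-y)$ within $O(\varepsilon)$ of $[y,\psi(z)]$. So $z$ lies within $O(\varepsilon)$ of the line through $y$ and $\psi(z)$. Since $\psi(z)$ is bounded, two choices of $y\in G$ give lines meeting at an angle bounded below. Hence $z=\psi(z)+O(\varepsilon)$. ∎

From now on, fix a nonprincipal ultrafilter on $\mathbb N$. **All limits in $n$ are taken along this ultrafilter**, and "almost all $n$" means all $n$ in one of its members. The next lemma applies Lemma 4.1 at every scale, by an iteration of Campanato type [22].

**Lemma 4.2.** *Let $\mu>0$ be small and let $\eta_n\to0$. Suppose $\psi_n:\Sigma\to\mathbb R^d$ are continuous, $|\psi_n-\mathrm{id}|\le\mu$, and*
$$\operatorname{dist}\big(\psi_n(z),[\psi_n(x),\psi_n(y)]\big)\le\mu|\psi_n(x)-\psi_n(y)|^2+\eta_n\qquad(z\in[x,y]).$$
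*Then $\psi_n$ converges uniformly to a $C^1$ embedding $g$ with $\|Dg-I\|=O(\mu)$.*

*Proof.* We will choose constants $\lambda\le1/2$ and $C_1\ge1$. Put $\epsilon_k=C_1\mu2^{-k}$. A *level-$k$ simplex* is a translate of $\lambda^k\Sigma$ contained in $\Sigma$. In barycentric coordinates, it has the form $\{\beta_j\ge m_j\text{ for all }j\}$, where $m_j\ge0$ and $\sum m_j=1-\lambda^k$. So each level-$(k+1)$ simplex lies in a level-$k$ simplex. So does every subset of $\Sigma$ of diameter at most $2\gamma\lambda^k$, for a constant $\gamma>0$.

We claim that if $\eta_n\le\mu\lambda^{2k}$, then on each level-$k$ simplex there is an affine map $L$ with
$$|\psi_n-L|\le\epsilon_k\lambda^k,\qquad\|DL-I\|\le C\sum_{j<k}\epsilon_j.\tag{3}$$
For $k=0$, take $L=\mathrm{id}$.

Assume (3) on a level-$k$ simplex, and rescale source and target by $\lambda^{-k}$. The rescaled map $\psi$ is $O(\mu\lambda^k)$-straight. Let $\widetilde L=L+O(\epsilon_k)$ be the affine map agreeing with $\psi$ at the vertices. Lemma 4.1 gives weights with
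$$\psi=\widetilde L\circ\pi_w+O(\mu\lambda^k).$$
Since $\mu\lambda^k\le\epsilon_k$, the map $\pi_w$ moves the barycenter by $O(\epsilon_k)$. Its weights can thus be normalized to $1+O(\epsilon_k)$, and so $\|\widetilde L\circ\pi_w-L\|_{C^2}\le C\epsilon_k$.

On a subsimplex of ratio $\lambda$, let $L'$ be a first-order Taylor polynomial of $\widetilde L\circ\pi_w$. Then
$$|\psi-L'|\le C(\epsilon_k\lambda^2+\mu\lambda^k),\qquad\|DL'-DL\|\le C\epsilon_k.$$
Here $C$ is independent of $\lambda$ and $C_1$, as long as $\sum\epsilon_j$ is small. Choose $\lambda\le1/(4C)$, then $C_1\ge4C/\lambda$, and then require $\mu$ to be small. The first error is at most $\epsilon_{k+1}\lambda$, which proves (3).

Estimate (3) gives equicontinuity up to an error tending to zero. So $\psi_n$ converges uniformly to a map $g$ satisfying (3) for every $k$.

For $q\in\Sigma$, let $L_{q,k}$ be an approximant to $g$ on a level-$k$ simplex containing $\Sigma\cap B(q,\gamma\lambda^k)$. Two successive such simplices share a ball of radius comparable to $\lambda^k$. Hence $DL_{q,k+1}-DL_{q,k}=O(2^{-k})$. By (3), the limit of $DL_{q,k}$ is the derivative of $g$ at $q$. The same comparison gives $Dg(q)-Dg(q')=O(2^{-k})$ when $|q-q'|\le\gamma\lambda^k/2$. Thus $g$ is $C^1$ and $\|Dg-I\|=O(\mu)$. Since $\Sigma$ is convex, $g$ is an embedding. ∎

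We will use one more property of such a map. The difference $g-\mathrm{id}$ extends to an $O(\mu)$-Lipschitz map on $\mathbb R^d$. So $g$ extends to a homeomorphism of $\mathbb R^d$, and $g^{-1}-\mathrm{id}$ is also $O(\mu)$-Lipschitz.

## 5 Characterizing convexity via limits of realizations

Until Section 5.3, assume that the population is resolving and that every $\mathcal C_n$ is convex. All charts are those of Definition 1.1. We first map the realizations back to the stimulus space, and show that on suitable $d$-dimensional slices these maps converge to $C^1$ embeddings. We then compare parallel slices to show that the remaining dimensions can be projected away linearly.

### 5.1 The limiting realization

Realize $\mathcal C_n$ in dimension $N_n=d(\mathcal C_n)$. Place the realization at height $1$ in $V_n=\mathbb R^{N_n+1}$ and take positive multiples. This gives open convex cones $W^n_1,\dots,W^n_n$, whose union we call $\Omega_n$. For each nonempty $c\in\mathcal C_n$, choose a point $p_c\in X$ with codeword $c$.

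The largest diameter of the sets $U_c$, for $\emptyset\ne c\in\mathcal C_n$, tends to zero. Otherwise there are codewords $c_n$ and points $b_n\in U_{c_n}$ such that $a=\lim p_{c_n}$ differs from $b=\lim b_n$. A field separating a small ball about $a$ from $b$ would contain $p_{c_n}$ but not $b_n$, for almost all $n$. This is a contradiction.

Embed $M$ in a Euclidean space. Choose a partition of unity $\{\chi_c\}$ on $\Omega_n$, constant on rays and subordinate to the cover $\{W^n_c\}$. If $\chi_c(x)>0$, then $c\subseteq\operatorname{cw}(x)$, so $p_c$ and $p_{\operatorname{cw}(x)}$ both lie in $U_c$. Apply a tubular-neighborhood retraction to $\sum_c\chi_c(x)p_c$. For almost all $n$ this gives a continuous map
$$\varphi_n:\Omega_n\to M,\qquad\sup_x|\varphi_n(x)-p_{\operatorname{cw}(x)}|\to0,$$
that is constant on rays.

We now suppress $n$. Vectors, scalars and linear maps may be sequences, with operations taken termwise and relations required for almost all $n$. Ordinary objects are constant sequences. Thus $x\in\Omega$ means $x_n\in\Omega_n$ for almost all $n$, and similarly for $W_i$. For $x\in\Omega$, and for a nonzero sequence $z$ in $\mathbb R^{d+1}$, set
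$$\varphi(x)=\lim\varphi_n(x_n)\in\overline X,\qquad[z]=\lim z_n/|z_n|\in S^d.$$
We say that $x$ lies *over* $\varphi(x)$. Statements about all sequences yield uniform statements for almost all $n$, since otherwise we could choose a counterexample for each $n$.

**Lemma 5.1.**

*(a) The map $\varphi:\Omega\to\overline X$ is onto, and $\varphi^{-1}(U_i)\subseteq W_i\subseteq\varphi^{-1}(\overline{U_i})$.*

*(b) If $D$ is an open or closed ball with closure in a chart, then $\varphi^{-1}(D)$ is closed under positive linear combinations.*

*(c) If $D^+,D^-$ are disjoint open balls with closures in a chart and in $X$, then some linear functional is positive on $\varphi^{-1}(D^+)$ and negative on $\varphi^{-1}(D^-)$.*

*Proof.* (a) Given $a\in\overline X$, choose $a_n\to a$ in $X$. For almost all $n$, the codeword of $a_n$ is nonempty. A point $x_n$ with the same codeword gives $\varphi(x)=a$. The inclusions follow from $\varphi(x)=\lim p_{\operatorname{cw}(x_n)}$.

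(b) It suffices to treat sums and closed balls. Let $x,y$ lie over $D$, and let $b\notin D$. Separate a slightly larger ball from $b$ by a field $U_i$. Then $x,y\in W_i$, so $x+y\in W_i$. By (a), $\varphi(x+y)\ne b$.

(c) Exhaust $D^\pm$ by concentric closed balls $D_k^\pm$. Since $\overline X\setminus D^\pm$ is compact, there are finite sets $\sigma_k^\pm$ with $D_k^\pm\subseteq U_{\sigma_k^\pm}\subseteq D^\pm$. Once $[n]$ contains both sets, the open convex cones $W^n_{\sigma_k^+}$ and $W^n_{\sigma_k^-}$ are nonempty and disjoint. Separate them by a linear functional, letting $k=k(n)$ tend to infinity slowly. ∎

Call the closed ball of radius $1/8$ about the center of a chart its *core*. If $a,b$ lie in the core, then all closed balls of radius $1/4$ containing them lie in the chart. The intersection of these balls lies within $|a-b|^2$ of $[a,b]$. By (b), there are $\eta_n\to0$ with the following property for almost all $n$. Whenever $\varphi_n(x)$ and $\varphi_n(y)$ lie in the core, we have $x+y\in\Omega_n$ and
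$$\operatorname{dist}\big(\varphi_n(x+y),[\varphi_n(x),\varphi_n(y)]\big)\le|\varphi_n(x)-\varphi_n(y)|^2+\eta_n.\tag{4}$$
Magnifying the chart by $1/\delta$ replaces the coefficient of the quadratic term by $\delta$.

### 5.2 Slice lemmas

**Lemma 5.2.** *Let $\Sigma$ be a simplex in a chart, with vertices $a_0,\dots,a_d\in\overline X\cap B(0,1/16)$. Suppose it has diameter $\delta$ and inradius at least $\theta\delta$, where $\delta$ is small in terms of $d$ and $\theta$. Choose any $x_j$ over $a_j$. There is a linear map $J:\mathbb R^{d+1}\to V$, sending each $(1,a_j)$ to a positive multiple of $x_j$, such that the maps*
$$u\longmapsto\varphi_n(J_n(1,u))$$
*converge uniformly to a $C^1$ embedding $g:\Sigma\to\overline X$. It fixes the vertices, and $\|Dg-I\|=O(\delta)$.*

*Proof.* Start with $J(1,a_j)=x_j$. By Lemma 5.1(b), for almost all $n$ the displayed map is defined on $\Sigma$ and takes values in $B(a_0,2\delta)$. After magnification by $1/\delta$, it is $O(\delta)$-straight by (4). Composing with affine maps that tend to the identity makes it fix the vertices.

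Lemma 4.1 now supplies weights for each $n$. After multiplying the $x_j$ by these weights, the magnified maps are within $O(\delta)$ of the identity. They still satisfy (4), so Lemma 4.2 applies. ∎

Say that a linear map $T:V\to\mathbb R^{d+1}$ *reads* an open set $O\subseteq X$ if there is a $C^1$ local diffeomorphism $f:O\to S^d$ with
$$Tx\ne0\quad\text{and}\quad[Tx]=f(\varphi(x))\qquad\text{for all }x\text{ over }O.\tag{5}$$
The map $f$ is determined by $T$. The sets that $T$ reads are unchanged if we multiply $T$ by a positive scalar sequence or by a fixed invertible matrix.

**Lemma 5.3.** *Every $a\in X$ lies in an open ball $O$ that is read by some $T$, with $f$ injective. Moreover, there is a linear map $J:\mathbb R^{d+1}\to V$ such that $TJ\to I$, and $Jz$ lies over $f^{-1}([z])$ for every constant $z$ with $[z]\in f(O)$.*

*Proof.* Magnify the chart at $a$ by $1/\delta$, with $\delta$ small enough that $B(0,4)$ lies in $X$ and in the core. Let $\Sigma$ be a regular simplex of diameter $1$ centered at $0$, and take $J,g$ from Lemma 5.2. Let $O$ be the open ball about $0$ whose radius is a quarter of the inradius of $\Sigma$. For small $\delta$ it lies in $g(\operatorname{int}\Sigma)$.

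*Tangent functionals.* For $b\in g(\operatorname{int}\Sigma)$ and a unit vector $\xi$, apply Lemma 5.1(c) to the balls $D^\pm=B(b\pm\xi,1)$. Normalize the resulting functional $h$ so that $\|hJ\|=1$, and call it a *tangent functional* at $(b,\xi)$. Let $\ell=\lim hJ$.

The nonzero affine function $\ell(1,u)$ is nonnegative where $g(u)\in D^+$ and nonpositive where $g(u)\in D^-$. So it is nonconstant. Moreover, $\ell(1,g^{-1}(\cdot))$ vanishes at $b$, and its gradient there is a positive multiple of $\xi$. These conditions determine $\ell=\ell_{b,\xi}$. It depends continuously on $(b,\xi)$, and $\ell_{b,-\xi}=-\ell_{b,\xi}$.

For fixed $b$, the $\ell_{b,\xi}$ span the annihilator of $(1,g^{-1}(b))$. We can therefore choose $d+1$ tangent functionals, at points of $O$, whose limits are independent. Let $H:V\to\mathbb R^{d+1}$ have these functionals as coordinates, and put
$$T=(\lim HJ)^{-1}H,\qquad f(b)=[(1,g^{-1}(b))].$$
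It remains to prove (5).

*A parallel slice.* Fix $x$ over a point $c\in O$. For $t\ge0$, consider
$$u\longmapsto\varphi_n(J_n(1,u)+tx_n),\qquad u\in\tfrac12\Sigma.$$
By Lemma 5.1(b), for almost all $n$ these maps are defined for every $t$ and take values in $B(0,2)$. They vary continuously with $t$, and tend to a constant map as $t\to\infty$. Choose $t_n>0$ at which the uniform distance from the map at $t=0$ is exactly $\delta$.

By Lemma 4.2, the chosen maps converge to a $C^1$ embedding $\tilde g$, within $O(\delta)$ of the identity in $C^1$. It differs from $g$ somewhere on $\frac12\Sigma$. For small $\delta$, independently of $x$,
$$O\subseteq\tilde g(\operatorname{int}\tfrac12\Sigma),\qquad\tilde g(\tfrac12\Sigma)\subseteq g(\operatorname{int}\Sigma).$$
Put $F=g^{-1}\circ\tilde g$.

*The map $F$ is a homothety.* Let $b=\tilde g(u_0)$ with $u_0\in\operatorname{int}\frac12\Sigma$, and let $h$ be any tangent functional at $(b,\xi)$. The function $u\mapsto hJ(1,u)+h(tx)$ takes both signs on $\frac12\Sigma$. So $h(tx)$ has a finite limit $m$. The sign argument used for $g$ also applies to $\tilde g$. It shows that
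$$\ell_{b,\xi}(1,u_0)+m=0,\tag{6}$$
and that the gradient of $\ell_{b,\xi}(1,\tilde g^{-1}(\cdot))$ at $b$ is a positive multiple of $\xi$.

Let $p$ be the linear part of $\ell_{b,\xi}(1,\cdot)$. Comparing the two gradients shows that $p\circ DF(u_0)$ is a positive multiple of $p$. As $\xi$ varies, $p$ takes every direction. Thus $DF(u_0)$ is a positive scalar matrix.

Each coordinate $F_j$ therefore depends only on $u_j$, and $F_i'(u_i)=F_j'(u_j)$. Since $d\ge2$, the scalar is constant. Hence $F$ is a positive dilation followed by a translation. Equivalently, there is a fixed $v\in\mathbb R^{d+1}$ with
$$[(1,F(u))]=[(1,u)+v]\qquad\text{for all }u.$$
We have $v\ne0$, because $\tilde g\ne g$. Since $\ell_{b,\xi}(1,F(u_0))=0$, equation (6) gives
$$\lim h(tx)=\ell_{b,\xi}(v).\tag{7}$$
This holds for every tangent functional at every point of $O$. In particular, $T(tx)\to v$.

*Identifying $v$.* Take $b=c-\varepsilon\xi$ with $\varepsilon>0$ small. Then $c\in D^+$, so $h(x)>0$, and (7) gives $\ell_{b,\xi}(v)\ge0$. Letting $\varepsilon\to0$, and then reversing $\xi$, shows that $\ell_{c,\xi}(v)=0$ for all $\xi$. So $v$ is a nonzero multiple of $(1,g^{-1}(c))$. The multiple is positive, because $\ell_{b,\xi}(1,g^{-1}(c))>0$. Thus $[Tx]=[v]=f(c)$. ∎

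**Lemma 5.4.** *Some linear map $T$ reads all of $X$.*

*Proof.* Take any $T$ from Lemma 5.3, and let $X_0$ be the largest open set it reads. Let $a\in X\cap\overline{X_0}$, and let $O',T',J',f'$ be the data of Lemma 5.3 at $a$. Since $X$ is connected, it suffices to show that $T$ reads $O'$.

Let $Q$ be the nonempty open cone over $f'(O'\cap X_0)$. Scale $T$ so that $\|TJ'\|=1$, and let $A=\lim TJ'$. For $z\in Q\setminus\ker A$, we have $[Az]=f(f'^{-1}[z])$. These points fill an open subset of $S^d$, so $A$ is invertible. After replacing $T$ by $A^{-1}T$, we have $TJ'\to I$, and $f=f'$ on $O'\cap X_0$.

Let $x$ lie over $O'$, scaled so that $T'x$ tends to a unit vector $v'$. Choose an open ball $Q_0\subset Q$ and a constant $t>0$ with $Q_0+tv'\subset Q$. For $z\in Q_0$, the point $y=J'z+tx$ lies over $O'$ by Lemma 5.1(b), and $f'(\varphi(y))=[z+tv']$. So $y$ lies over $O'\cap X_0$, and
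$$[TJ'z+tTx]=[z+tv'].$$
If $|Tx|\to\infty$, the left side would not depend on $z$. Hence $Tx$ has a limit $v$. The displayed equation makes $v-v'$ a multiple of $z+tv'$ for every $z\in Q_0$, so $v=v'$. Therefore $[Tx]=f'(\varphi(x))$. ∎

**Lemma 5.5.** *The resulting map $f$ extends continuously to $\overline X$, and (5) holds for all $x\in\Omega$. The extension satisfies the hypotheses of Lemma 3.1.*

*Proof.* Cover $\overline X$ by the balls $B(0,1/32)$ of finitely many charts. Because the boundary is Lipschitz, every small ball centered in $\overline X$ contains a ball of comparable radius inside $X$. So any two distinct, sufficiently close points $a_0,a_1\in\overline X$ are vertices of a simplex $\Sigma$ as in Lemma 5.2, with diameter $O(|a_0-a_1|)$ and a uniform $\theta$. To construct it, choose each further vertex in that interior ball, far from the affine span of the previous vertices.

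Choose any $x_j$ over the vertices, and take $J,g$ from Lemma 5.2. The open set $g(\operatorname{int}\Sigma)$ lies in $\operatorname{int}\overline X=X$. Let $A=\lim TJ/\|TJ\|$. As in Lemma 5.4, $A$ is invertible, and
$$f(g(u))=[A(1,u)]\tag{8}$$
on $\operatorname{int}\Sigma$. In particular, $Tx_0\ne0$ and $[Tx_0]=[A(1,a_0)]$.

Consider the open segment from $a_0$ to the barycenter of $\Sigma$. By the remark after Lemma 4.2, it lies in $g(\operatorname{int}\Sigma)$ when $\Sigma$ is small. By (8), $[Tx_0]$ is the limit of $f$ at $a_0$ along this segment. The segment does not depend on the choice of $x_0$ over $a_0$. So (5) defines an extension of $f$ to $\overline X$.

To prove continuity, suppose that $b_k\to b$ and $f(b_k)\to w$ as $k\to\infty$. Choose $x^k$ over $b_k$. Let $k(n)$ be the largest $k\le n$ such that, for every $j\le k$, the points $\varphi_n(x_n^j)$ and $T_nx_n^j/|T_nx_n^j|$ are defined and within $1/j$ of $b_j$ and $f(b_j)$, respectively. Then $k(n)\to\infty$. The sequence $x_n=x_n^{k(n)}$ lies over $b$ and has $[Tx]=w$. Thus $f(b)=w$, and $f$ is continuous because $S^d$ is compact.

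Now (8) holds on all of $\Sigma$. So $g([a_0,a_1])$ is the path required by Lemma 3.1. ∎

### 5.3 Proof of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* Assume (ii). In the Euclidean case, the sets $f(U_i)$ for $i\le n$, intersected with a large ball, realize $\mathcal C_n$ in $\mathbb R^d$. In the spherical case, their cones realize it in $\mathbb R^{d+1}$. This proves (i) and the upper bounds on dimension.

Assume (i), and take $T$ and $f$ from Lemmas 5.4 and 5.5. By Lemma 3.1, $f$ embeds $\overline X$ in $S^d$, and $K=\operatorname{int}f(\overline X)$ is either convex or all of $S^d$. The open set $f(X)$ lies in $K$. By invariance of domain, $f^{-1}(K)$ is open in $M$, so it lies in $\operatorname{int}\overline X=X$. Thus $f:X\to K$ is a $C^1$ diffeomorphism.

Fix a nonempty field $U_i$. By Lemma 5.5, the convex cone $T_n(W_i^n)$ misses the origin for almost all $n$, so it lies in a closed half-space. Passing to the limit, the open set $f(U_i)$ lies in an open hemisphere.

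For $a,b\in U_i$, choose $x,y$ over them with $|Tx|=|Ty|=1$. Both lie in $W_i$. For constants $s,t>0$, Lemma 5.1(a) gives
$$[sf(a)+tf(b)]=f(\varphi(sx+ty))\in f(\overline{U_i}).$$
As $a,b,s,t$ vary, the points on the left fill an open subset of $S^d$, which therefore lies in $K$. Its preimage is open in $M$ and contained in $\overline{U_i}$. Since $U_i$ is regular open, the preimage lies in $U_i$. So $f(U_i)$ is convex. If $K\ne S^d$, compose $f$ with central projection to $\mathbb R^d$. This proves (ii).

The relation $TJ\to I$ in Lemma 5.3 forces $N_n\ge d$ for almost all $n$. By monotonicity, $d(\mathcal C_n)\ge d$ for all large $n$. In the spherical case, finitely many fields cover $X$, so the Nerve lemma gives $\Delta(\mathcal C_n)\simeq S^d$ for large $n$. An open subset of $\mathbb R^d$ has no homology in degree $d$. Hence $d(\mathcal C_n)\ge d+1$. ∎

*Proof of Corollary 1.4.* Small geodesic balls form a good cover of their union, so there are no local obstructions. The population is resolving by Example 2.2.

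If all $\mathcal C_n$ are convex, Theorem 1.3 gives a $C^1$ diffeomorphism $X\to S^d$, because $X$ is compact. Smooth manifolds that are $C^1$ diffeomorphic are smoothly diffeomorphic [23, Chapter 2].

Conversely, fix a smooth diffeomorphism $X\to S^d$. For small $r$, it sends each geodesic sphere of radius $r$ to a small hypersurface whose principal curvatures are at least a positive constant times $1/r$. These hypersurfaces bound convex sets, so (ii) holds. ∎

Two quantitative questions remain. Proposition 1.6 gives a density at which the code detects the homotopy type of $X$, but we have no such bound for the curvature in Example 2.5 or the smooth structure in Example 2.6. We also do not know a combinatorial signature, comparable to cohesion, that certifies non-convexity in those two examples.
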